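\documentclass[11pt]{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\newcommand{\err}{\mathrm{err}}
\newcommand{\tmax}{t_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Tight Jury Theorem for Rational Delegations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurate can a majority decision be when voting takes effort and voters may delegate instead? We answer this question for the delegation games of Bloembergen, Grossi and Lackner, assuming a common correct answer, a complete network, and accuracies and efforts bounded away from degenerate values. Let $h$ be the largest integer such that at least $h^2$ voters have accuracy minus effort within $1/h$ of the maximum. We prove that the most accurate mixed Nash equilibrium errs with probability $\exp(-\Theta(h))$, whereas every pure equilibrium errs with constant probability. The exponent has order $\sqrt n$ for $n$ identical voters, and typically $n^{1/3}$ for uniformly drawn accuracies with a common effort. For arbitrary undirected networks with independence number $\alpha$, we show that the exponent is $O(\sqrt{\alpha n})$, and that this bound is attained on some connected networks.
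\end{abstract}

\section{Introduction}

In liquid democracy \citep{blum2016} a voter may cast a ballot or hand her vote to someone else, who has the same two options. Those who end up casting ballots, the \emph{gurus}, are weighted by the votes they hold. Two benefits are commonly expected from this system: fewer people have to study each issue, and the decision still draws on the knowledge of many. The two are in tension. The Condorcet jury theorem \citep{grofman1983} needs many independent judgments, but each voter would rather leave the work of judging to another.

The \emph{delegation games} of \citet{bgl2019} make this tension precise. A voter either pays an effort and votes with her own accuracy, or inherits the accuracy of her guru for free. If her delegation runs into a cycle, her vote is lost. In the simulations of that paper, iterated best responses end with a single guru. Simultaneous myopic choices leave more gurus but, once voting takes effort, lose up to half of the votes in cycles. This leaves open whether rational voters who choose simultaneously can form an accurate jury at all and, if they can, how accurate it may be.

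\paragraph{Contribution}
We study the mixed Nash equilibria (NE) of delegation games in which the same alternative is correct for all voters. We assume that efforts are bounded away from $0$, accuracies from $1$, and accuracy minus effort from $1/2$. Our constants depend on these margins.

The main result (Theorem~\ref{thm:main}) concerns the complete network, with otherwise arbitrary accuracies and efforts. Call the \emph{index} of the electorate the largest integer $h$ such that at least $h^2$ voters have accuracy minus effort within $1/h$ of the maximum. Then every NE has $O(h)$ gurus in expectation, and its majority errs with probability at least $\exp(-O(h))$. Conversely, some NE has $\Omega(h)$ gurus in expectation and errs with probability at most $\exp(-\Omega(h))$. So a jury theorem holds in some equilibrium if and only if $h\to\infty$. For identical voters, rational delegation at best replaces the exponent $n$ of direct voting by $\sqrt n$.

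The bound on the number of gurus comes from an inequality that holds on every undirected network (Theorem~\ref{thm:gurus}). Most of the work goes into the converse. We arrange voters in long delegation cycles, joined by rare delegations from one cycle to another, and prove that the probabilities can be tuned to an exact equilibrium (Theorem~\ref{thm:rings}). For identical voters the construction extends to highly connected networks (Theorem~\ref{thm:networks}). Secondary statements are proved in the Appendix.

\paragraph{Related Work}
\citet{bgl2019} prove that pure NE exist in two classes of delegation games and bound the average individual accuracy in equilibrium. They examine the accuracy of the majority by simulation. \citet{escoffier2019,escoffier2020} study pure equilibria and their dynamics under ordinal preferences over gurus, and \citet{noel2021} study the welfare of approximate equilibria under cardinal ones.

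The closest work is by \citet{zhang2022}, who consider mixed NE when voting is \emph{effortless}. They show that these equilibria are acyclic, and that the best of them spread expected weight equally over the most accurate voters. With effort, such profiles cease to be equilibria as soon as they have two gurus, because either would rather delegate to the other. A second difference is that they evaluate the majority at the gurus' expected weights, while we use the realized weights.

The accuracy of liquid democracy under non-strategic delegation rules is studied by \citet{kahng2018}, \citet{caragiannis2019} and \citet{halpern2023}. Models in which voters care about the collective outcome include those of \citet{dhillon2023}, for delegation, and \citet{martinelli2006}, for costly information without delegation. The incentives in a delegation game are closer to those of the volunteer's dilemma \citep{diekmann1985}, except that a free rider also has to find a volunteer.

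Delegation cycles are usually treated as a defect \citep{christoff2017}. \citet{brill2026} show that rational voters form them on purpose when each voter turns out with an exogenous probability. The cycles in our construction resemble theirs. Here, however, turnout is a strategic choice, and the difficulty is to keep voters willing to turn out.

\section{Preliminaries}

\subsection{Delegation Games}

We use the homogeneous delegation games of \citet{bgl2019}. Agents $N=\{1,\dots,n\}$ decide between two alternatives, one of which is correct. Agent $i$ has an accuracy $q_i$ and an effort $e_i$. The agents are the nodes of an undirected network, and $R(i)\subseteq N\setminus\{i\}$ is the set of neighbors of $i$. Each agent either votes or delegates to a neighbor. If following delegations from $i$ leads to an agent who votes, that agent is the \emph{guru} of $i$. Otherwise the vote of $i$ is \emph{lost}.

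Agent $i$ receives $q_i-e_i$ if she votes, $q_j$ if she delegates and has guru $j$, and $1/2$ if her vote is lost. We subtract $1/2$ from all payoffs and write
\[
a_i=q_i-\tfrac12,\qquad t_i=a_i-e_i,\qquad \tmax=\max_i t_i ,
\]
so the three payoffs become $t_i$, $a_j$ and $0$. Throughout the paper we fix $\eta>0$ and consider games that are \emph{$\eta$-bounded}:
\[
e_i\ge\eta,\qquad t_i\ge \eta,\qquad q_i\le 1-\eta\qquad\text{for all } i\in N.
\]
Unless stated otherwise, the constants in $O$, $\Omega$ and $\Theta$ depend only on $\eta$.

\subsection{Mixed Profiles and Group Accuracy}

In a mixed profile $\sigma$ the agents randomize independently. Let $p_i$ be the probability that $i$ votes, and let $K(\sigma)=\sum_i p_i$ be the expected number of gurus. Given the realized delegations, each guru $i$ independently casts a correct ballot with probability $q_i$. Her weight is the number of agents whose guru she is, herself included. The \emph{error} $\err(\sigma)$ is the probability that the correct ballots do not have strictly more weight than the wrong ones.\footnote{Breaking ties by a coin changes the error by a factor of at most $2$.} The group errs whenever nobody casts a correct ballot, so
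\begin{equation}\label{eq:errK}
\err(\sigma)\ \ge\ \prod_i(1-p_iq_i)\ \ge\ \prod_i(1-q_i)^{p_i}\ \ge\ \eta^{K(\sigma)},
\end{equation}
where the middle step is the weighted AM--GM inequality.

A \emph{path from $y_0$} is a sequence $\gamma=(y_0,\dots,y_l)$ of distinct agents, with $l\geq0$. Let $P(\gamma)$ be the probability that $y_{i-1}$ delegates to $y_i$ for all $1\le i\le l$. The \emph{value} of $\gamma$ is $P(\gamma)\,p_{y_l}a_{y_l}$. Let $V(y)$ be the total value of the paths from $y$, and $H(y,j)$ the total value of those that contain $j$. If $j$ delegates to $y$, then a chain from $y$ that reaches $j$ closes a cycle. The expected payoff of $j$ from delegating to $y$ is therefore
\begin{equation}\label{eq:F}
F(y,j)=V(y)-H(y,j).
\end{equation}
The expected payoff of $y$ under $\sigma$ is $V(y)-p_ye_y$. The profile is a NE if every action used with positive probability is a best response.

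\section{Rational Delegations in Mixed Strategies}

\subsection{The Number of Gurus}

We first note why mixed strategies are needed.

\begin{fact}\label{fact:pure}
On the complete network, every pure NE has exactly one guru and has error at least $\eta$ (proof in Appendix~\ref{app}).
\end{fact}

In a mixed NE, an agent may vote although her neighbor is well represented, but only if the neighbor's chain is likely to pass through her. A chain stops at the first agent who votes, so one neighbor cannot give many agents this reason to vote. Write $\bar a=\max_i a_i\le 1/2$.

\begin{lemma}\label{lem:budget}
In every NE, every agent $y$ satisfies $V(y)\ge t_y+p_ye_y$ and
\[
\sum_{j\in R(y)}p_j\max\{V(y)-t_j,\,0\}\ \le\ \bar a\,(1-p_y).
\]
\end{lemma}

\begin{proof}
The first claim holds because $y$ can secure $t_y$ by voting. Let $j\in R(y)$ with $p_j>0$. Voting is a best response for $j$, so \eqref{eq:F} gives $V(y)-t_j\le H(y,j)\le \bar a\,\theta_j$, where $\theta_j$ is the probability that the chain from $y$ reaches $j$. This event does not depend on the action of $j$. Hence $p_j\theta_j$ is the probability that $j$ is the guru of $y$. Over $j\ne y$ these probabilities sum to at most $1-p_y$.
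\end{proof}

\begin{theorem}\label{thm:gurus}
Consider an $\eta$-bounded game on an undirected network with independence number $\alpha$. For every NE $\sigma$ and every $S\subseteq N$,
\[
\Big(\sum_{i\in S}p_i\Big)^2\le\ \alpha\sum_{i\in S}\frac1{e_i}.
\]
In particular, $K(\sigma)\le\sqrt{\alpha n/\eta}$ and $\err(\sigma)\ge\exp(-O(\sqrt{\alpha n}))$.
\end{theorem}

\begin{proof}
Order $S$ by non-decreasing $t_i$, and let $S_y$ be the set of neighbors of $y\in S$ that precede $y$. For $j\in S_y$ we have $V(y)-t_j\ge p_ye_y$. Lemma~\ref{lem:budget} thus gives $e_yp_y\sum_{j\in S_y}p_j\le(1-p_y)/2$. Adding $e_yp_y^2\le p_y/2$, we obtain
\[
p_y^2+p_y\sum_{j\in S_y}p_j\le \frac1{2e_y}.
\]
Summing over $y$ yields $\sum_{i\in S}p_i^2+2\sum_{\{i,j\}}p_ip_j\le\sum_{i\in S}1/e_i$, where $\{i,j\}$ ranges over the edges within $S$. By the theorem of \citet{motzkin1965}, for non-negative weights on a graph with independence number at most $\alpha$, the left side is at least $(\sum_{i\in S}p_i)^2/\alpha$. The last claim follows from \eqref{eq:errK}.
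\end{proof}

\subsection{Existence of Ring Equilibria}\label{sec:rings}

A \emph{ring} is a cyclically ordered set of agents. We consider $k$ disjoint rings of $m$ agents each. We write $y^+$ and $y^-$ for the successor and predecessor of $y$, and $y\sim j$ if $y$ and $j$ lie in the same ring. In a \emph{ring profile}, agent $y$ votes with probability $p_y$, delegates to each $j\not\sim y$ with probability $\pi_{yj}$, and otherwise delegates to $y^+$. A delegation to another ring is a \emph{jump}. Put
\[
r_y=\sum_{j\not\sim y}\pi_{yj},\qquad o_y=p_y+r_y,\qquad s_y=1-o_y .
\]

The idea is as follows. If $p_y$ has order $1/m$, then with constant probability nobody in a ring votes, and this risk can make its members willing to vote. Without jumps, however, each of them would gain about $1/m$ by delegating to another ring, whose chains never return to her. Jumps with $\pi_{yj}$ of order $m^{-3}$ remove this gain. When $k/m$ is a small constant they affect only a small share of the votes, so the rings act almost as independent jurors.

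\begin{theorem}\label{thm:rings}
For every $\eta$ there is an integer $M\ge2$ with the following property. Let $\lambda=1/M$, $k\ge M$ and $m=Mk$. Consider an $\eta$-bounded game on the complete network whose agents form $k$ rings of size $m$. With $a=\max_y a_y$ and $t=\max_y t_y$, suppose that for all $y$
\begin{equation}\label{eq:close}
a-a_y\le\lambda^2,\qquad t-t_y\le\lambda^2/m,\qquad |t_y-t_{y^+}|\le\lambda^2/m^2 .
\end{equation}
Then some ring profile is a NE and satisfies the following, for all agents $w,y$:
\begin{enumerate}
\item[(i)] $p_y=\Theta(1/m)$ and $r_y\le\eta p_y$;
\item[(ii)] $V(y)\ge t+\lambda/m$;
\item[(iii)] the paths from $w$ that do not use the step $y\to y^+$ have total value at most $V(y^+)$;
\item[(iv)] if all agents have the same accuracy and effort, then $V(w)=V(y)$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this subsection. We choose $M$ last, and the implied constants in the proof do not depend on it. Note that $k/m=\lambda$ and $1/m\le\lambda^2$.

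\paragraph{The Unknowns}
For a function $f$ on the agents, let $|f|_\infty$ be its maximum absolute value, let $\Delta f(y)=f(y^+)-f(y)$, and set $\norm f=|f|_\infty+m|\Delta f|_\infty$. For a function on the pairs $(y,j)$ with $y\not\sim j$, set
\[
\norm f=|f|_\infty+m|\Delta_1f|_\infty+m|\Delta_2f|_\infty+m^2|\Delta_1\Delta_2f|_\infty ,
\]
where $\Delta_i$ acts on the $i$th argument.

Let $e=a-t$. Then $e,t\ge\eta$, so $2\eta\le e/a\le1-2\eta$, and $L=e\ln(a/e)$ is $\Theta(1)$. For a constant $B$ to be fixed shortly, let $\mathcal D$ be the compact convex set of triples $(\omega,\nu,\pi)$ such that
\begin{itemize}
\item $\omega$ is a function on the agents, constant on each ring, with values in $I=[L/2,2L]$;
\item $\nu$ is a function on the agents with $\norm\nu\le L/4$;
\item $0\le\pi_{yj}\le B/m^3$ for all $y\not\sim j$.
\end{itemize}
Put $v=\omega+\nu$, and define $p_y$ by
\begin{equation}\label{eq:p}
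t_y+p_ye_y=t+v_y/m .
\end{equation}
We will take $M\ge 2B$, so that $r_y\le B\lambda/m\le 1/(2m)$. Hence $p_y$ and $o_y$ are $\Theta(1/m)$, and for large $M$ every point of $\mathcal D$ defines a ring profile with $o_y\le 1/2$. Define three functions that are constant on each ring:
\[
\rho_y=\prod_{z\sim y}s_z,\qquad
b_y=1-\rho_y\Big(1+\sum_{z\sim y}o_z\Big),\qquad
\Gamma_y=\frac1k\sum_{j\not\sim y}\frac{o_{j^-}\rho_j}{b_j}.
\]
The sum $u=\sum_{z\sim y}o_z$ is $\Theta(1)$, and $\exp(-2u)\le\rho_y\le\exp(-u)$. As $(1+u)\exp(-u)<1$, all of $\rho$, $1-\rho$, $b$ and $\Gamma$ are $\Theta(1)$. Therefore
\[
\pi^\circ_{yj}=\frac{o_y\,o_{j^-}}{am}\cdot\frac{\omega_y}{(1-\rho_y)\,b_j}
\]
is $\Theta(m^{-3})$. None of these estimates depends on $B$. We now fix $B=B(\eta)$ such that $\pi^\circ_{yj}\le B/(2m^3)$ throughout $\mathcal D$.

We look for a point of $\mathcal D$ at which
\begin{align}
H(y,j)&=t+v_y/m-t_j &&\text{for all } y\not\sim j,\label{eq:goalH}\\
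V(y)&=t+v_y/m &&\text{for all } y.\label{eq:goalV}
\end{align}

\paragraph{Paths Within a Ring}
For $y\sim z$ let $A(y,z)=s_ys_{y^+}\cdots s_{z^-}$, with $A(y,y)=1$. This is the probability of moving along the ring from $y$ to $z$. Define linear operators
\[
(Qg)(y)=\sum_{z\sim y}A(y,z)\,o_z\,g(z),\qquad
(Tg)(j)=\sum_{z\sim j}g(z)\,o_{z^-}\big(A(z,j)-\rho_j\big).
\]
Both act on each ring separately. On functions of pairs, $Q$ acts on the first argument and $T$ on the second, so there they commute.

\begin{lemma}\label{lem:ops}
We have $Q1=1-\rho$, $T1=b$ and $\norm{Qg}=O(|g|_\infty)$. Both operators are invertible, and $|Q^{-1}f|_\infty$ and $|T^{-1}f|_\infty$ are $O(\norm f)$. For functions of pairs, $|(QT)^{-1}f|_\infty=O(\norm f)$.
\end{lemma}

\begin{proof}
The sum defining $Q1$ telescopes to $1-\rho$. The product $s_yA(y^+,z)$ equals $A(y,z)$ for $z\ne y$, and $\rho_y$ for $z=y$. Hence
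\[
(Qg)(y)-s_y(Qg)(y^+)=(1-\rho_y)\,o_y\,g(y).
\]
Since $o_y=1-s_y=\Theta(1/m)$, this gives all claims about $Q$.

The operator $(T_0g)(j)=\sum_{z\sim j}g(z)o_{z^-}A(z,j)$ likewise satisfies $T_01=1-\rho$ and
\[
(T_0g)(j)-s_{j^-}(T_0g)(j^-)=(1-\rho_j)\,o_{j^-}\,g(j).
\]
So $T1=b$, and $g_0=T_0^{-1}f$ has $|g_0|_\infty=O(\norm f)$. Now $Tg_0=f-c$, where $c_j=\rho_j\sum_{z\sim j}o_{z^-}g_0(z)$ is constant on each ring and $O(\norm f)$. Thus $g=g_0+c/b$ solves $Tg=f$, which gives the claims about $T$.

For functions of pairs, $Q^{-1}$ commutes with $\Delta_2$. So for each $y$ the function $(Q^{-1}f)(y,\cdot)$ has norm $O(\norm f)$, and the bound for $T^{-1}$ applies to it.
\end{proof}

\paragraph{Paths with Jumps}
For a function $\varphi$ on the agents, let $V^\ell_\varphi(y)$ be the sum of $P(\gamma)\varphi(\text{last agent of }\gamma)$ over the paths $\gamma$ from $y$ with exactly $\ell$ jumps. For $j\not\sim y$, let $H^\ell_\varphi(y,j)$ be the same sum restricted to paths containing $j$. We omit the subscript when $\varphi(z)=p_za_z$. Thus $V=\sum_{\ell\ge0}V^\ell$ and, on pairs in different rings, $H=\sum_{\ell\ge1}H^\ell$.

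\begin{lemma}\label{lem:count}
If $|\varphi|_\infty\le1/m$, then
\[
\norm{V^\ell_\varphi}=O\big((\ell+1)(B\lambda)^\ell\big),\qquad
\norm{H^\ell_\varphi}=O\big((\ell+1)^2(B\lambda)^\ell/k\big).
\]
Moreover, for any agents $w,y$, the paths from $w$ that have a jump, contain $y$, and do not use the step $y\to y^+$ have total value $O(\lambda/m)$.
\end{lemma}

\begin{proof}
Only paths made of jumps and steps to successors contribute. The $\ell$ jumps cut such a path into $\ell+1$ \emph{runs}. Given its start, the path is described by the last agent of the first run and, for each later run, its ring, first agent and last agent. There are $m(km^2)^\ell$ descriptions, not all of which give paths. Each path contributes at most $(B/m^3)^\ell/m$ in absolute value. The total is thus at most $(B\lambda)^\ell$, and a condition met by a fraction $f$ of the descriptions reduces this bound to $f(B\lambda)^\ell$.

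We use three conditions, with $j$ outside the starting ring. A union bound over the runs gives the fractions on the right:
\begin{center}
\begin{tabular}{lll}
(a) & $y$ ends a run & at most $(\ell+1)/m$,\\
(b) & some run lies in the ring of $j$ & at most $\ell/k$,\\
(c) & $j$ begins a run, or $j^-$ ends one & at most $2\ell/(km)$.
\end{tabular}
\end{center}
If $y\not\sim j$, then (a) concerns a different run from (b) or (c). So when (a) is imposed together with one of them, the bounds multiply.

To compare a sum over paths from $y$ with the same sum over paths from $y^+$, match each path $(y,y^+,\dots)$ with the path obtained by deleting $y$. Matched paths have the same jumps, the same last agent and the same agents outside the ring of $y$. Their contributions differ by the factor $s_y=1-O(1/m)$. Every unmatched path, from $y$ or from $y^+$, satisfies (a). Taking a difference in $y$ therefore multiplies our bounds by $O((\ell+1)/m)$.

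This proves the estimate for $V^\ell_\varphi$. In $H^\ell_\varphi(y,j)$ each path carries the factor $\mathbf 1[j\in\gamma]$, which vanishes unless (b) holds. In $H^\ell_\varphi(y,j)-H^\ell_\varphi(y,j^-)$ it carries the factor $\mathbf 1[j\in\gamma]-\mathbf 1[j^-\in\gamma]$, which vanishes unless (c) holds. The matching preserves both factors. This bounds all four terms of $\norm{H^\ell_\varphi}$.

The paths in the last claim satisfy (a). Their total value is $O\big(\sum_{\ell\ge1}(\ell+1)(B\lambda)^\ell/m\big)=O(\lambda/m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rings}]
We rewrite \eqref{eq:goalH} and \eqref{eq:goalV}, solve them by a fixed-point argument, and then check all deviations.

\emph{Step 1: the equations for $H$.}
Define $x$ by $\pi_{yj}=o_y\,o_{j^-}\,x_{yj}/(am)$. A path from $y$ with one jump that contains $j\not\sim y$ moves along its ring to some $y'$, jumps to some $z\sim j$, and ends at one of the agents $w=j,j^+,\dots,z^-$. Over these $w$, the sum of $A(z,w)o_w$ telescopes to $A(z,j)-\rho_j$. So for $\varphi(w)=a\,o_w$ we have exactly
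\[
mH^1_\varphi=QTx .
\]
By \eqref{eq:close}, $p_wa_w-a\,o_w=O(\lambda/m)$. We apply Lemma~\ref{lem:count} to this difference for $\ell=1$, and to $p_wa_w$ for $\ell\ge2$. This gives
\[
\norm{mH-QTx}=O(m\lambda^2/k)=O(\lambda).
\]
By \eqref{eq:close} again, the function $\delta(y,j)=m(t-t_j)$ has norm at most $2\lambda^2$. By Lemma~\ref{lem:ops}, the function $E=(QT)^{-1}(QTx-mH+\delta)$ therefore has $|E|_\infty=O(\lambda)$, and \eqref{eq:goalH} is equivalent to
\begin{equation}\label{eq:x}
x_{yj}=\frac{(Q^{-1}v)(y)}{b_j}+E_{yj}.
\end{equation}

\emph{Step 2: the equations for $V$.}
Splitting a path at the end of its first run shows that
\[
(Q^{-1}V^0)(y)=\frac{p_ya_y}{o_y}=a-\frac{a\,r_y}{o_y}+O(\lambda^2),\qquad
(Q^{-1}V^1)(y)=\sum_{j\not\sim y}\frac{\pi_{yj}}{o_y}V^0(j).
\]
Since $r_y/o_y=O(\lambda)$, the first identity gives $V^0(j)=a(1-\rho_j)+O(\lambda)$. The functions $\sum_{\ell\ge2}V^\ell$ and $v/m$ both have norm $O(\lambda^2)$. Hence, by Lemma~\ref{lem:ops},
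\begin{align*}
Q^{-1}\big(V-t-v/m\big)(y)
&=a-\frac t{1-\rho_y}-a\sum_{j\not\sim y}\frac{\pi_{yj}}{o_y}\rho_j+O(\lambda^2)\\
&=\lambda\Big(Z_y-\frac1k\sum_{j\not\sim y}o_{j^-}\rho_j\,x_{yj}+E'_y\Big),
\qquad Z_y=\frac{e-a\rho_y}{\lambda(1-\rho_y)} .
\end{align*}
The last equality defines $E'$, and $|E'|_\infty=O(\lambda)$. Put
\[
E''_y=\frac1{\Gamma_y}\Big(E'_y-\frac1k\sum_{j\not\sim y}o_{j^-}\rho_j\,E_{yj}\Big)=O(\lambda).
\]
Whenever \eqref{eq:x} holds, substituting it shows that \eqref{eq:goalV} is equivalent to
\begin{equation}\label{eq:v}
Q^{-1}v=Z/\Gamma+E''.
\end{equation}

\emph{Step 3: a fixed point.}
All functions defined above depend continuously on the point of $\mathcal D$, and $Z/\Gamma$ is constant on each ring. Map $(\omega,\nu,\pi)$ to $(\hat\omega,\hat\nu,\hat\pi)$, where
\begin{gather*}
\hat\omega=\mathrm{proj}_I\Big(\omega+\frac{\omega}{1-\rho}-\frac Z\Gamma\Big),\qquad
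\hat\nu=QE'',\\
\hat\pi_{yj}=\pi^\circ_{yj}+\frac{o_y\,o_{j^-}}{am}\Big(\frac{E''_y}{b_j}+E_{yj}\Big),
\end{gather*}
and $\mathrm{proj}_I$ replaces each value by the nearest point of $I$. We have $\norm{\hat\nu}=O(\lambda)$ and $\hat\pi_{yj}=(1+O(\lambda))\pi^\circ_{yj}$. So for large $M$ this is a continuous map from $\mathcal D$ to itself. By Brouwer's theorem it has a fixed point, which we consider from now on.

At this point $Q^{-1}v=\omega/(1-\rho)+E''$, so the equation $\pi=\hat\pi$ is exactly \eqref{eq:x}. Also $\norm\nu=O(\lambda)$. Together with \eqref{eq:close} and \eqref{eq:p}, this gives $mo_y=\omega_y/e+O(\lambda)$, and so
\[
\rho_y=\exp(-\omega_y/e)+O(\lambda).
\]
If $\omega_y=L/2$, then $\rho_y=\sqrt{e/a}+O(\lambda)>e/a$. Hence $Z_y<0$ and $\hat\omega_y>\omega_y$, a contradiction. If $\omega_y=2L$, then $\rho_y=(e/a)^2+O(\lambda)$. Hence $Z_y=\Omega(1/\lambda)$ and $\hat\omega_y<\omega_y$ for large $M$, again a contradiction. So all values of $\omega$ are interior to $I$, and $\hat\omega=\omega$ forces $\omega/(1-\rho)=Z/\Gamma$. This is \eqref{eq:v}. Thus \eqref{eq:goalH} and \eqref{eq:goalV} both hold.

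\emph{Step 4: the profile is a NE.}
Fix an agent $j$. Voting pays her $t_j$. By \eqref{eq:F}, \eqref{eq:goalH} and \eqref{eq:goalV}, every jump also pays $t_j$. Her expected payoff is $V(j)-p_je_j$, which is $t_j$ by \eqref{eq:p}. Since $s_j>0$, it follows that $F(j^+,j)=t_j$ as well.

It remains to consider a delegation to $w\sim j$ with $w\notin\{j,j^+\}$. No path from $j^+$ uses the step $j\to j^+$, and the only jump-free path from $j^+$ containing $j$ ends at $j$. By Lemma~\ref{lem:count},
\[
H(j^+,j)=A(j^+,j)\,p_ja_j+O(\lambda/m).
\]
The jump-free paths from $w$ that end at $j$ and at $j^+$ both contain $j$. Since $A(w,j)\ge A(j^+,j)$, we get
\[
H(w,j)\ge A(j^+,j)\,p_ja_j+\Omega(1/m).
\]
Finally, \eqref{eq:goalV} and $\norm\nu=O(\lambda)$ show that $V$ varies by $O(\lambda/m)$ on each ring. For large $M$ we conclude that $F(w,j)<F(j^+,j)=t_j$.

\emph{Step 5: properties (i)--(iv).}
Properties (i) and (ii) hold for large $M$ because $r_y=O(\lambda/m)$ and $v_y\ge L/4$.

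Property (iii) is trivial for $w=y^+$. For any other $w\sim y$, the jump-free path from $w$ to $y^+$ is excluded. It has value $\Omega(1/m)$, while $V(w)\le V(y^+)+O(\lambda/m)$. For $w\not\sim y$, the paths avoiding $y$ have value $F(w,y)=t_y\le t$, and the other permitted paths have value $O(\lambda/m)$ by Lemma~\ref{lem:count}. The sum is below $t+L/(4m)\le V(y^+)$.

For (iv), note that with identical agents the map of Step 3 commutes with all permutations of the agents that preserve the successor relation. We may therefore apply Brouwer's theorem to the non-empty compact convex set of invariant points of $\mathcal D$. These permutations act transitively on the agents, so $v$ is constant, and by \eqref{eq:goalV} so is $V$.
\end{proof}

\subsection{Quality of Equilibria}

Ring equilibria are accurate as long as the rest of the electorate is attached to them evenly.

\begin{lemma}\label{lem:jury}
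Consider one or more independent copies of a profile from Theorem~\ref{thm:rings}, with $k'$ rings in total. Suppose that $n$ votes are divided into fixed blocs, one for each ring agent $y$, and that all votes in the bloc of $y$ go to the guru of $y$ or are lost with hers. If every bloc has size $n_y\le4n/(k'm)$, then the error is at most $\exp(-\Omega(k'))$.
\end{lemma}

\begin{proof}
Follow the ring from $y$ to the first agent who does not delegate to her successor. Let $\xi_y=1$ if this agent casts a correct ballot, and $\xi_y=-1$ if she casts a wrong ballot or jumps. Let $\xi_y=0$ if there is no such agent. The weight of the correct ballots minus that of the wrong ones is at least $X=\sum_yn_y\xi_y$.

Given that the first such agent is $z$, the expectation of $\xi_y$ is
\[
\frac{2q_zp_z}{o_z}-1\ \ge\ \frac{1+4\eta}{1+\eta}-1\ \ge\ \eta ,
\]
by property (i) and $a_z\ge2\eta$. Such an agent exists with probability $1-\rho_y=\Omega(1)$, so $\mathbb E X=\Omega(n)$. The contributions of the $k'$ rings to $X$ are independent, and each has absolute value at most $4n/k'$. The inequality of \citet{hoeffding1963} gives $\mathbb P(X\le0)\le\exp\big(-k'(\mathbb EX)^2/(32n^2)\big)$.
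\end{proof}

The \emph{index} of a game is
\[
h=\max\big\{g\in\{1,2,\dots\}\ :\ \text{at least $g^2$ agents $i$ have } t_i\ge\tmax-1/g\big\}.
\]

\begin{theorem}\label{thm:main}
For every $\eta$ there are $c,C>0$ such that the following holds for every $\eta$-bounded homogeneous delegation game on the complete network. Every NE $\sigma$ satisfies
\[
K(\sigma)\le Ch\qquad\text{and}\qquad\err(\sigma)\ge\exp(-Ch),
\]
and some NE $\sigma^*$ satisfies
\[
K(\sigma^*)\ge ch\qquad\text{and}\qquad\err(\sigma^*)\le\exp(-ch).
\]
\end{theorem}

\begin{proof}
\emph{Every equilibrium.}
Let $S=\{i:t_i\ge\tmax-1/(h+1)\}$. Then $|S|<(h+1)^2$, and Theorem~\ref{thm:gurus} with $\alpha=1$ gives $\sum_{i\in S}p_i\le(h+1)/\sqrt\eta$. Now apply Lemma~\ref{lem:budget} to an agent $y$ with $t_y=\tmax$. Every $j\notin S$ has $V(y)-t_j>1/(h+1)$, so $\sum_{j\notin S}p_j\le(h+1)/2$. Thus $K(\sigma)=O(h)$, and \eqref{eq:errK} bounds the error.

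\emph{Choosing the rings.}
Let $M$ and $\lambda$ be as in Theorem~\ref{thm:rings}. If $h<M^4$, let an agent with $t_i=\tmax$ vote, and let all others delegate to her. This is a NE with one guru and error at most $1/2$, which suffices for small $c$.

Otherwise put $k=\lfloor\lambda^3h\rfloor\ge M$ and $m=Mk\le\lambda^2h$. At least $h^2$ agents have $t_i$ in the interval $J=[\tmax-\lambda^2/m,\tmax]$. Divide $[0,1/2]$ into $M^2$ equal intervals. One of them contains $a_i$ for at least $\lambda^2h^2\ge2m^2$ of these agents, and we keep only those. Next divide $J$ into $m$ equal intervals. Within each, form as many disjoint groups of $m$ of the kept agents as possible. Fewer than $m^2$ agents are left over, so we obtain at least $m\ge k$ groups. Any $k$ of them, in arbitrary cyclic orders, are rings that satisfy \eqref{eq:close}. Call their members \emph{core agents}, and take the NE that Theorem~\ref{thm:rings} provides for them.

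\emph{Placing the other agents.}
We cannot just let the remaining agents delegate evenly to the core, since they would all prefer a core agent with the largest $V$. Instead we place them inside the rings as \emph{relays}. Distribute them as evenly as possible over the $km$ steps $y\to y^+$. The relays of a step form a chain in which each delegates with certainty to the next, and the last to $y^+$. Agent $y$ delegates to the first relay, if there is one, in place of $y^+$. Jumps still go directly to core agents. Call this profile $\sigma^*$.

For a core agent $j$, delegating to a relay of the step $y\to y^+$ pays $F(y^+,j)$ if $j\neq y^+$, and $0$ otherwise. So she has no profitable deviation.

A relay $i$ of the step $y\to y^+$ receives $V(y^+)$. By property (ii) this is at least $t+\lambda/m\ge\tmax$, so she does not gain by voting. Delegating to a relay of her own step pays $V(y^+)$ or $0$. Any other delegation takes her vote to some core agent $w$. If the chain from $w$ uses the step $y\to y^+$, it returns to $i$ and her vote is lost. By property (iii) her payoff is therefore at most $V(y^+)$.

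Thus $\sigma^*$ is a NE, and $K(\sigma^*)=\Theta(k)=\Theta(h)$ by property (i). Let the bloc of $y$ consist of $y$ and the relays of the step $y^-\to y$. It has at most $\lceil n/(km)\rceil\le 2n/(km)$ members, so Lemma~\ref{lem:jury} gives $\err(\sigma^*)\le\exp(-\Omega(h))$.
\end{proof}

In particular, a sequence of $\eta$-bounded games on complete networks has equilibria with vanishing error if and only if its indices tend to infinity. For random electorates the index is easy to evaluate.

\begin{corollary}\label{cor:random}
Draw the pairs $(q_i,e_i)$ independently from a fixed distribution on $\eta$-bounded pairs, and let $\bar t$ be the maximum of the support of $t_i$. Suppose that $\mathbb P(t_i\ge\bar t-\delta)=\Theta(\delta^\beta)$ as $\delta\to0$, for some $\beta\ge0$. Then, with probability tending to $1$, the least error of a NE on the complete network is $\exp(-\Theta(n^{1/(2+\beta)}))$. The constants depend on the distribution (proof in Appendix~\ref{app}).
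\end{corollary}

Identical agents have $\beta=0$ and exponent $\sqrt n$. Accuracies that are uniform on an interval, with a common effort, give $\beta=1$ and exponent $n^{1/3}$. If everyone votes directly, the exponent has order $n$ in both cases.

\paragraph{Discussion}
The index depends only on the agents near the top. A single better agent can therefore do much harm.

\begin{example}
For $n$ identical agents $h=\lfloor\sqrt n\rfloor$, so the best NE on the complete network has error $\exp(-\Theta(\sqrt n))$. Raise the accuracy of one agent by a fixed $\delta>0$, keeping the game $\eta$-bounded. Now $h\le1/\delta$, and every NE has error at least $\exp(-C/\delta)$, however large $n$ is.
\end{example}

The equilibria of Theorem~\ref{thm:rings} lose a constant fraction of the votes in cycles, in expectation. For identical agents this cannot be avoided.

\begin{fact}\label{fact:lost}
Suppose all agents have accuracy $q$ and effort $e$, and the network is complete. In every NE $\sigma$, each agent's vote is lost with probability at least $e/(q-\frac12)-1/K(\sigma)$ (proof in Appendix~\ref{app}).
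\end{fact}

By \eqref{eq:errK}, a vanishing error requires $K\to\infty$. In this setting, then, every accurate equilibrium loses a constant share of the votes. The risk of a cycle is what keeps more than one agent willing to vote.

\section{Other Network Structures}

For identical agents, property (iv) lets us dispense with relays and leave the complete network. A \emph{connected dominating set} is a set of agents that induces a connected subgraph and contains a neighbor of every agent outside it.

\begin{theorem}\label{thm:networks}
Consider $\eta$-bounded games with $n$ identical agents.
\begin{enumerate}
\item[(a)] If the network has $D\ge 1$ pairwise disjoint connected dominating sets, then some NE has error at most $\exp(-\Omega(\sqrt D))$.
\item[(b)] If $n/\alpha$ exceeds a constant depending on $\eta$, then there is a connected network with independence number $\alpha$ on which the least error of a NE is $\exp(-\Theta(\sqrt{\alpha n}))$.
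\end{enumerate}
\end{theorem}

\begin{proof}
In both parts the core agents play the equilibrium of Theorem~\ref{thm:rings}, and every other agent follows a fixed chain to a core agent. By (ii) and (iv), all agents then have the same value $V\ge t$. A non-core agent receives $V$, and by \eqref{eq:F} no deviation pays her more. So only the core agents need to be checked.

(a) If $D<2M^3$, let one agent vote and let the others delegate towards her along a spanning tree. This is a NE with error at most $1/2$. Otherwise put $k=\lfloor\sqrt{D/(2M)}\rfloor\ge M$ and $m=Mk$, so that $km\le D/2$. Keep $km$ of the given sets that have size at most $2n/D$. Add the remaining agents, one at a time, to a currently smallest kept set. The sets stay connected and dominating, and their final sizes are at most $2n/(km)$.

Choose one core agent in each set, and let the rest of the set delegate towards her along a spanning tree of the set. A core agent realizes a delegation to another core agent $j$ by delegating to a neighbor in the set of $j$. Delegating into her own set pays $0$. Her other options pay what they pay in Theorem~\ref{thm:rings}, so the profile is a NE. Lemma~\ref{lem:jury} applies with the sets as blocs.

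(b) Take $\alpha$ disjoint cliques of sizes $\lfloor n/\alpha\rfloor$ or $\lceil n/\alpha\rceil$. Mark one agent in each, and join the marked agents in a path. This network is connected and has independence number $\alpha$. Put $k=\lfloor\sqrt{(\lfloor n/\alpha\rfloor-1)/M}\rfloor$, which is at least $M$ when $n/\alpha$ is large. In each clique, place a copy of the same ring equilibrium on $km$ unmarked agents. Let the other members of the clique delegate to them as evenly as possible.

All neighbors of a core agent lie in her own clique, so she has no profitable deviation. Lemma~\ref{lem:jury} with $k'=\alpha k=\Theta(\sqrt{\alpha n})$ bounds the error from above. Theorem~\ref{thm:gurus} gives the matching lower bound.
\end{proof}

Every $\kappa$-vertex-connected graph on $n$ nodes can be partitioned into $\Omega(\kappa/\log^5n)$ connected dominating sets \citep[Theorem~1.2]{censor2014}. With identical agents, every such network thus has a NE with error at most $\exp\big(-\Omega(\sqrt{\kappa/\log^5 n})\big)$. On dense random networks our bounds agree up to a logarithmic factor in the exponent.

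\begin{corollary}\label{cor:gnp}
Place $n$ identical $\eta$-bounded agents on a random network in which each edge is present independently with a fixed probability $\theta\in(0,1)$. With probability tending to $1$, the least error of a NE lies between $\exp(-O(\sqrt{n\log n}))$ and $\exp(-\Omega(\sqrt{n/\log n}))$. The constants depend on $\eta$ and $\theta$ (proof in Appendix~\ref{app}).
\end{corollary}

\section{Conclusions and Future Work}

For $\eta$-bounded homogeneous delegation games on the complete network, one index determines, up to constant factors, both the largest expected number of gurus and the best error exponent in equilibrium. Costly effort is compatible with a jury theorem, but only in mixed strategies, only if many agents are close to the best in accuracy minus effort, and with an exponent of order at most $\sqrt n$.

Our positive results are existence statements. Ring equilibria require coordination, and we make no claim that a learning process would find them. Whether one does is a natural question. It also remains open to determine the best exponent on sparse networks, its dependence on the effort as the effort tends to zero, and its counterpart for agents with probabilistic types.

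\begin{thebibliography}{99}

\bibitem[Bloembergen et~al.(2019)]{bgl2019}
Bloembergen, D., Grossi, D., \& Lackner, M. (2019).
On rational delegations in liquid democracy.
In \emph{Proceedings of AAAI'19}, 1796--1803. arXiv:1802.08020.

\bibitem[Blum \& Zuber(2016)]{blum2016}
Blum, C. \& Zuber, C.~I. (2016).
Liquid democracy: Potentials, problems, and perspectives.
\emph{Journal of Political Philosophy}, 24(2), 162--182.

\bibitem[Brill et~al.(2026)]{brill2026}
Brill, M., Colley, R., George, A.-M., Lisowski, G., Papasotiropoulos, G., \& Schmidt-Kraepelin, U. (2026).
Cycles in liquid democracy: A game-theoretic justification. arXiv:2607.12610.

\bibitem[Caragiannis \& Micha(2019)]{caragiannis2019}
Caragiannis, I. \& Micha, E. (2019).
A contribution to the critique of liquid democracy.
In \emph{Proceedings of IJCAI'19}.

\bibitem[Censor-Hillel et~al.(2014)]{censor2014}
Censor-Hillel, K., Ghaffari, M., \& Kuhn, F. (2014).
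A new perspective on vertex connectivity.
In \emph{Proceedings of SODA'14}. arXiv:1304.4553.

\bibitem[Christoff \& Grossi(2017)]{christoff2017}
Christoff, Z. \& Grossi, D. (2017).
Binary voting with delegable proxy: An analysis of liquid democracy.
In \emph{Proceedings of TARK'17}, 134--150.

\bibitem[Dhillon et~al.(2023)]{dhillon2023}
Dhillon, A., Kotsialou, G., Ravindran, D., \& Xefteris, D. (2023).
Information aggregation with delegation of votes. arXiv:2306.03960.

\bibitem[Diekmann(1985)]{diekmann1985}
Diekmann, A. (1985).
Volunteer's dilemma.
\emph{Journal of Conflict Resolution}, 29(4), 605--610.

\bibitem[Escoffier et~al.(2019)]{escoffier2019}
Escoffier, B., Gilbert, H., \& Pass-Lanneau, A. (2019).
The convergence of iterative delegations in liquid democracy in a social network.
In \emph{Proceedings of SAGT'19}. arXiv:1904.05775.

\bibitem[Escoffier et~al.(2020)]{escoffier2020}
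Escoffier, B., Gilbert, H., \& Pass-Lanneau, A. (2020).
Iterative delegations in liquid democracy with restricted preferences.
In \emph{Proceedings of AAAI'20}. arXiv:1809.04362.

\bibitem[Grofman et~al.(1983)]{grofman1983}
Grofman, B., Owen, G., \& Feld, S. (1983).
Thirteen theorems in search of the truth.
\emph{Theory and Decision}, 15, 261--278.

\bibitem[Halpern et~al.(2023)]{halpern2023}
Halpern, D., Halpern, J.~Y., Jadbabaie, A., Mossel, E., Procaccia, A.~D., \& Revel, M. (2023).
In defense of liquid democracy.
In \emph{Proceedings of EC'23}.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301), 13--30.

\bibitem[Kahng et~al.(2018)]{kahng2018}
Kahng, A., Mackenzie, S., \& Procaccia, A.~D. (2018).
Liquid democracy: An algorithmic perspective.
In \emph{Proceedings of AAAI'18}.

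\bibitem[Martinelli(2006)]{martinelli2006}
Martinelli, C. (2006).
Would rational voters acquire costly information?
\emph{Journal of Economic Theory}, 129(1), 225--251.

\bibitem[Motzkin \& Straus(1965)]{motzkin1965}
Motzkin, T.~S. \& Straus, E.~G. (1965).
Maxima for graphs and a new proof of a theorem of Tur\'an.
\emph{Canadian Journal of Mathematics}, 17, 533--540.

\bibitem[Noel et~al.(2021)]{noel2021}
Noel, J.~A., Suzuki, M., \& Vetta, A. (2021).
Pirates in Wonderland: Liquid democracy has bicriteria guarantees.
In \emph{Proceedings of SAGT'21}. arXiv:2105.05142.

\bibitem[Zhang \& Grossi(2022)]{zhang2022}
Zhang, Y. \& Grossi, D. (2022).
Tracking truth by weighting proxies in liquid democracy.
In \emph{Proceedings of AAMAS'22}. arXiv:2103.09081.

\end{thebibliography}

\appendix

\section{Proofs of the Facts and Corollaries}\label{app}

\begin{proof}[Proof of Fact~\ref{fact:pure}]
If nobody votes, every agent receives $0$ and would gain by voting. Suppose two agents $i\ne j$ vote, with $t_i\le t_j$. Then $i$ gains by delegating to $j$, because $a_j>t_j\ge t_i$. So there is exactly one guru, and \eqref{eq:errK} bounds the error.
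\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:lost}]
Write $a=q-1/2$ and $K=K(\sigma)$. As in the previous proof, $K>0$. If $K\le1$ the claim is trivial, so let $K>1$. If the vote of $y$ is lost with probability $\mu$, then $V(y)=a(1-\mu)$. Lemma~\ref{lem:budget} gives $(K-p_y)(e-a\mu)\le a(1-p_y)$. Hence $e/a-\mu\le(1-p_y)/(K-p_y)\le1/K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Fix $c>0$ and put $g=\lfloor c\,n^{1/(2+\beta)}\rfloor$. Let $n_1$ and $n_2$ count the agents with $t_i\ge\bar t-1/g$ and $t_i\ge\bar t-2/g$, respectively. Both are binomial with mean $\Theta(ng^{-\beta})=\Theta(c^{-2-\beta}g^2)$, with implied constants independent of $c$ for large $n$. These means tend to infinity. So, with probability tending to $1$, both counts are within a factor $2$ of their means.

In that event $\bar t-1/g\le\tmax\le\bar t$, and the number of agents with $t_i\ge\tmax-1/g$ lies between $n_1$ and $n_2$. It is at least $g^2$ if $c$ is small, and less than $g^2$ if $c$ is large. The condition defining $h$ is preserved when $g$ decreases, so $h=\Theta(n^{1/(2+\beta)})$. Now apply Theorem~\ref{thm:main}.
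\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gnp}]
Let $s=\lceil C'\ln n\rceil$ for a large constant $C'=C'(\theta)$. An independent set of size $s$ exists with probability at most $n^s(1-\theta)^{s(s-1)/2}$, which tends to $0$. Theorem~\ref{thm:gurus} then gives the lower bound on the error.

For the upper bound, fix $\lfloor n/s\rfloor$ disjoint sets of $s$ agents. The probability that some pair of agents has no common neighbor in one of these sets is at most $n^3(1-\theta^2)^{s-2}$, which also tends to $0$. If there is no such pair, every set is connected and dominating, and Theorem~\ref{thm:networks}(a) applies with $D=\lfloor n/s\rfloor$.
\end{proof}

\end{document}
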